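# The limits of adaptive preconditioning in online learning of linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with linear models in which the algorithm must match Online Gradient Descent run with the best matrix learning rate (preconditioner) from a given family, without knowing the scale of the instances or of the comparator. This is known to be possible for diagonal matrices and impossible for the family of all matrices. We resolve the problem for every family. The minimax regret either equals $T$ at every horizon $T$, or grows as $\Theta(\sqrt T)$, and in dimension $d$ a single integer determines it up to a factor $O(d)$. For families described by polynomial equations and inequalities, the second case occurs exactly when every member is, up to a constant factor, diagonal in one of finitely many fixed bases. Thus, whenever any algorithm succeeds on such a family, so does a coordinate-wise scale-invariant algorithm run on a fixed list of linear features. For all remaining such families, including Kronecker, banded and diagonal plus low-rank preconditioners, limiting the condition number to $\kappa$ gives minimax regret $\Theta(\min\{T,\sqrt{T\ln\kappa}\})$.

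## 1 Introduction

In online learning with linear models, an algorithm sees instances $x_1,\dots,x_T\in\mathbb R^d$ one at a time, predicts a number for each, and pays a convex loss. Its regret against $u\in\mathbb R^d$ is the excess of its total loss over that of the predictions $x_t^\top u$. Preconditioned Online Gradient Descent (OGD) predicts $x_t^\top w_t$ and updates

$$w_{t+1}=w_t-\eta A^\top A\,\nabla_t ,$$

where $\nabla_t$ is the gradient of the loss. This is plain OGD on the transformed instances $Ax_t$. With the best $\eta$, its regret is at most

$$\|A^{-\top}u\|\sqrt{\textstyle\sum_t\|A\nabla_t\|^2}. \tag{1}$$

A good choice of $A$ can improve this bound by an arbitrarily large factor, but the choice depends on data not yet seen.

Kempka, Kotłowski and Warmuth (2019) showed that for diagonal $A$ no choice has to be made. Their scale-invariant algorithm ScInOL essentially matches (1) for all diagonal matrices at once, however different the scales of the features are. For unrestricted $A$, no such guarantee is possible even when $d=2$ (Kotłowski, 2017). Most preconditioners in use lie between these extremes: they are Kronecker products, or banded, or diagonal plus low rank. We ask which families can be tuned online, what regret rates can occur, and whether any family calls for an idea beyond coordinate-wise scale invariance.

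**Our contribution.** We answer all three questions.

1. *A zero–one law for every family* (Theorems 3.1 and 3.2). If some algorithm beats the constant prediction zero in the worst case, by any amount and at any one horizon, then the minimax regret is $\Theta(\sqrt T)$. In that case a single parameter-free algorithm essentially matches (1) for all members of the family and all comparators. No algebraic structure, convexity or regularity is assumed.
2. *A limit on improving grid search* (Theorem 3.3). For any family with condition numbers at most $\kappa$, aggregating over a grid of preconditioners is optimal up to a factor $\mathrm{poly}(d)\sqrt{\ln\ln\kappa}$.
3. *Coordinate-wise scale invariance is universal* (Theorem 3.4). A semialgebraic family can be tuned if and only if it is, up to a constant factor, diagonal in finitely many bases, and then ScInOL tunes it. Every other semialgebraic family has the same regret rate in $T$ and $\kappa$ as the family of all matrices.

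**Related work.** Ross et al. (2013) introduced an adversary who hides a diagonal rescaling of the features; our game lets this adversary choose from any set of matrices. The diagonal case was developed by Kotłowski (2017) and Kempka et al. (2019), and refined by Mhammedi and Koolen (2020). Algorithms invariant under all linear maps (Luo et al., 2016; Kotłowski, 2017) pay a logarithm of a data-dependent condition number. The impossibility result of Kotłowski (2017) has a counterpart for the square loss, due to Chen et al. (2026). Structured variants of AdaGrad (Duchi et al., 2011; Gupta et al., 2018) learn a matrix from the gradients, but their guarantees involve a fixed norm of the comparator and so do not give (1).

Our proofs build on several known tools. These are the optimal mistake-bound algorithm (Littlestone, 1988), its conversion into experts (Ben-David et al., 2009), and sequential fat-shattering (Rakhlin et al., 2015), which we apply to partial concepts in the sense of Alon et al. (2021b). Our chaining step adapts the fractional covers of Alon et al. (2021a) and Block et al. (2021). This general theory requires a dimension at every accuracy and allows many intermediate rates. The new point is that for preconditioners one accuracy controls all others, and also controls the geometry of the family. The procedure that shows this is modeled on recursive preconditioning in private covariance estimation (Kamath et al., 2019).

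## 2 Problem Setting

In trial $t$ the algorithm receives $x_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R$, and is then given a convex 1-Lipschitz loss $\ell_t$. Let $g_t\in[-1,1]$ be a subderivative of $\ell_t$ at $\hat y_t$, and let $\nabla_t=g_tx_t$. By convexity, the regret against $u$ is at most

$$R_T(u)=\sum_{t=1}^T g_t(\hat y_t-x_t^\top u),$$

with equality for linear losses. We therefore work with $R_T(u)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathrm{cond}(A)=\|A\|\|A^{-1}\|$. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

A *family* is any nonempty set $\mathcal A$ of invertible $d\times d$ matrices, known to the algorithm. A comparator $u$ is *admissible* for $x_1,\dots,x_T$ if

$$\|A^{-\top}u\|\,\max_t\|Ax_t\|\le1\quad\text{for some }A\in\mathcal A .$$

Given this $A$ and the scale of the data, OGD would have regret at most $\sqrt T$. The *minimax regret* $\mathcal R_T(\mathcal A)$ is the infimum over algorithms of the supremum of $R_T(u)$ over all sequences and all admissible $u$. Predicting zero shows that $\mathcal R_T(\mathcal A)\le T$. We call $\mathcal A$ *tunable* if $\mathcal R_T(\mathcal A)<T$ for at least one $T$.

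For unconstrained comparators, our benchmark is (1) with one additional term for the largest instance:

$$\rho_T(u,A)=\|A^{-\top}u\|\sqrt{\max_t\|Ax_t\|^2+\textstyle\sum_t\|A\nabla_t\|^2}.$$

We use Theorem 3.1 of Kempka et al. (2019). On features $f_t\in\mathbb R^r$, their algorithm $\mathrm{ScInOL}_1$ with parameter $\epsilon=1/r$ takes $O(r)$ time per trial, and its regret against any $b\in\mathbb R^r$ is at most

$$1+\ln T+\sum_{i=1}^r2|b_i|\hat S_i\ln\big(1+2rT|b_i|\hat S_i\big),\qquad \hat S_i^2=\max_t f_{t,i}^2+\sum_t(g_tf_{t,i})^2. \tag{2}$$

## 3 Tunable families

**Motivation.** A *concept* is a pair $c=(A,v)$, where $A$ is a positive multiple of a member of $\mathcal A$ and $\|v\|\le1$. It is *defined* at $x$ if $\|Ax\|\le1$, and its value there is $c(x)=v^\top Ax$. The admissible comparators are exactly the vectors $A^\top v$ for concepts defined at all the instances.

A *$\gamma$-tree* is a complete binary tree with a pair $(x,s)\in\mathbb R^d\times\mathbb R$ at each internal node and a concept at each leaf. Every concept below a node $(x,s)$ must be defined at $x$, with $c(x)\ge s+\gamma$ on the node's $+$ side and $c(x)\le s-\gamma$ on its $-$ side. For $\gamma\in(0,1]$, let $D_\gamma$ be the supremum of the depths of $\gamma$-trees. Taking $\|Ax\|=1$ and $v=\pm Ax$ shows that $D_\gamma\ge1$. We put

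$$\gamma_0=\frac1{40d},\qquad D=D(\mathcal A)=D_{\gamma_0}.$$

If $D$ is finite, the vectors $Ax$ can be guessed to constant accuracy with a bounded number of corrections. Constant accuracy alone would leave linear regret. However, the guessing procedure can also be run on artificial instances. We stretch the observed instances along the directions that $A$ appears to shrink, and guess again. Each repetition refines our knowledge of $A$, while the total number of corrections stays bounded.

> **Algorithm 1.** Input: $X\in\mathbb R^{d\times d}$ with $\|AX\|\le1$, and an integer $m$.
>
> Set $P\leftarrow I$. Repeat $m$ times:
> 1. Guess the entries of $AXP^{-1/2}$, with corrections where needed, to obtain $\hat M$ with $\|\hat M-AXP^{-1/2}\|\le1/10$.
> 2. Set $P\leftarrow P^{1/2}\big(\hat M^\top\hat M+\tfrac14I\big)P^{1/2}$.
>
> Return $P$.

Appendix A shows that $P$ approximates $X^\top A^\top AX$ up to a factor 2 and an additive error $2^{-m}I$. An online algorithm receives no corrections, but there are few enough possible lists of them that it can aggregate over all lists.

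**The zero–one law.** This idea bounds $D_\gamma$ for every $\gamma$ in terms of $D$. Conversely, when $D=\infty$, a Ramsey argument raises the margin $\gamma_0$ to nearly 1.

**Theorem 3.1.** *Let $\mathcal A$ be any family. If $D=\infty$, then $\mathcal R_T(\mathcal A)=T$ for every $T$. If $D<\infty$, then for every $T$,*

$$\frac1{80d}\min\{T,\sqrt{DT}\}\ \le\ \mathcal R_T(\mathcal A)\ \le\ \min\{T,C\sqrt{DT}\}.$$

The proof is in Appendix B. In particular, $\mathcal A$ is tunable if and only if $D<\infty$. Tunability also yields a guarantee of the form known for diagonal matrices.

**Theorem 3.2.** *For every tunable family there is an algorithm without parameters such that, for all $T$, all sequences, all $u\in\mathbb R^d$ and all $A\in\mathcal A$, with $\rho=\rho_T(u,A)$,*

$$R_T(u)\le1+C\rho\,\big(dD\ln^2(2dT)+\ln(1+\rho)\big).$$

The proof is in Appendix C. The algorithms behind these two theorems are not computationally efficient.

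**Grid search.** Call $A$ and $A'$ *separated* if $\mathrm{cond}(A'A^{-1})>3$. Let $N(\mathcal A)$ be the largest size of a pairwise separated subset of $\mathcal A$. Such a subset is a grid over which one can aggregate. On the other hand, Algorithm 1 identifies each grid point from its list of corrections, so a large grid forces a large $D$.

**Theorem 3.3.** *Suppose that $\mathrm{cond}(A)\le\kappa$ for all $A\in\mathcal A$, where $\kappa\ge2$. Then $N=N(\mathcal A)\le(5\kappa)^{d^2}$, and*

$$\mathcal R_T(\mathcal A)\le3\sqrt T+3\sqrt{2T\ln N},\qquad \ln N\le dD\ln\Big(e+\frac{Cd^2\ln\kappa}{D}\Big).$$

The proof is in Appendix D. Together with Theorem 3.1, it shows that no method improves on the rate $\min\{T,\sqrt{T\ln 2N}\}$ by more than a factor $\mathrm{poly}(d)\sqrt{\ln\ln\kappa}$ for large $\kappa$. Diagonal matrices attain this dependence on $\kappa$: for fixed $d\ge2$, their $\ln N$ has order $\ln\ln\kappa$, while their minimax regret is $O(\sqrt T)$.

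**Universality of ScInOL.** We call $\mathcal A$ *essentially diagonal* if there are a finite dictionary $\Phi\subset\mathbb R^d$ and a constant $K$ with the following property. For every $A\in\mathcal A$ there are an invertible $B$ with rows in $\Phi$ and a positive diagonal $\Lambda$ such that

$$\mathrm{cond}(\Lambda BA^{-1})\le K .$$

A family is *semialgebraic* if it is a finite union of sets, each given by finitely many polynomial equations and inequalities. This covers all the matrix structures mentioned in the introduction. Write $\mathcal A_\kappa=\{A\in\mathcal A:\mathrm{cond}(A)\le\kappa\}$.

**Theorem 3.4.** *Let $\mathcal A$ be a semialgebraic family.*

*(a) If $\mathcal A$ is essentially diagonal, then $\mathcal R_T(\mathcal A)=\Theta(\sqrt T)$. Moreover, $\mathrm{ScInOL}_1$ on the features $(\phi^\top x_t)_{\phi\in\Phi}$ satisfies, for all $u$ and all $A\in\mathcal A$, with $\rho=\rho_T(u,A)$,*

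$$R_T(u)\le1+\ln T+2K\sqrt d\,\rho\,\ln\big(1+2K\sqrt d\,|\Phi|\,T\rho\big).$$

*(b) Otherwise, $\mathcal R_T(\mathcal A)=T$ for every $T$. Moreover, for all $T$ and all sufficiently large $\kappa$,*

$$\mathcal R_T(\mathcal A_\kappa)=\Theta\big(\min\{T,\sqrt{T\ln\kappa}\}\big).$$

*The constants in $\Theta(\cdot)$ and the threshold on $\kappa$ depend only on $\mathcal A$.*

The proof is in Appendix E. It parametrizes the family locally by power series $A(y)=\sum_\beta y^\beta A_\beta$ and compares $\|A(y)x\|$ with the sizes of the individual terms $y^\beta A_\beta x$. If the terms never nearly cancel, the rows of finitely many $A_\beta$ form a dictionary. If they do nearly cancel, a small change of $y$ destroys the cancellation. This produces $\kappa^{\Omega(1)}$ separated matrices, and Theorem 3.3 applies.

## 4 Examples

### 4.1 Structured preconditioners

Theorem 3.4 gives a simple test. In an essentially diagonal family, every normalized matrix $A/\|A\|$ has the form $U\Lambda B$, with $U$ and $U^{-1}$ bounded and $B$ from a finite set. So the limit points of these matrices have only finitely many different kernels. Hence *a semialgebraic family with infinitely many limit kernels is not tunable.*

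The table applies this test and Lemma E.1 to families specified by the positive definite matrix $H=A^\top A$. Here $d\ge2$, and all limits are taken as $\epsilon\to0$.

| Structure of $H$ | Tunable | Dictionary, or source of limit kernels |
|---|---|---|
| Diagonal | yes | $e_i$ |
| Circulant | yes | real Fourier basis |
| Diagonally dominant | yes | $e_i$ and $e_i\pm e_j$ |
| Scalar or diagonal plus rank one | no | $vv^\top+\epsilon I$ |
| Tridiagonal | no | the same, with $v\in\mathrm{span}(e_1,e_2)$ |
| Kronecker, with a full factor of size at least 2 | no | $(vv^\top+\epsilon I)\otimes I$ |
| Toeplitz, $d\ge3$ | no | $(\cos((i-j)\theta))_{ij}+\epsilon I$ |

For the third row, a symmetric diagonally dominant matrix with positive diagonal is a nonnegative combination of the matrices $\phi\phi^\top$ with $\phi$ in the stated dictionary. Being essentially diagonal is preserved by $A\mapsto A^{-\top}$. So a semialgebraic family of matrices $H$ is tunable if and only if the family of their inverses is.

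The test also limits invariance. Let $M$ be invertible, with two nonzero entries in some row, and consider the matrices $\Lambda M\Lambda'$ with $\Lambda,\Lambda'$ positive diagonal. They have infinitely many limit kernels, because $\Lambda$ can isolate that row and $\Lambda'$ can turn it. An algorithm that is invariant under feature rescaling and also under $M$ makes the same predictions on $x_t$ and on $\Lambda M\Lambda'x_t$. Its worst-case regret is therefore $T$, even when $\|x_t\|\le1$ and $\|u\|\le1$.

### 4.2 A tunable family that is not essentially diagonal

Theorem 3.4 needs some regularity assumption. For $x=(a,b)$, let $Ax=(a+\theta b,\epsilon b)$, where $\theta\in\{4^{-1},4^{-2},\dots\}$ and $\epsilon>0$. This family has infinitely many limit kernels, so it is not essentially diagonal.

It is nevertheless tunable. Let $\tau$ be the first trial with $|a_t+\theta b_t|<\frac13(|a_t|+\theta|b_t|)$, or $T+1$ if there is none. Before $\tau$, the comparator $u/(3\sqrt2)$ is admissible for $\mathrm{diag}(1,\sqrt{\theta^2+\epsilon^2})$. At trial $\tau$, the ratio $-a_\tau/b_\tau$ lies in $(\theta/2,2\theta)$ and so reveals $\theta$. For each candidate value of $\tau$, form four features: $a_t$ and $b_t$ before $\tau$, and $a_t+\theta b_t$ and $b_t$ from $\tau$ on, with $\theta$ read from $x_\tau$. Each feature is zero at all other times. By (2), $\mathrm{ScInOL}_1$ on these features has regret $O(\sqrt T\ln T)$.

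## 5 Conclusions and future work

For every family of preconditioners, online tuning is either impossible in the worst case or possible at the rate $\sqrt T$. Among semialgebraic families, it is possible exactly when it reduces to coordinate-wise scale invariance on finitely many features. All other semialgebraic families pay a factor $\sqrt{\ln\kappa}$.

Three issues remain. The bounds of Theorem 3.1 differ by a factor $O(d)$. The proof of Theorem 3.4 gives no explicit bound on the size of the dictionary, which governs the running time. Finally, our lower bounds use unrestricted instances, and do not address data with a known structure such as a constant intercept feature.

## A From one accuracy to all accuracies

We first recall Littlestone's algorithm in the form we need. Fix $\gamma$ with $D_\gamma<\infty$. Fix a grid of $k=\lceil2/\gamma\rceil$ points in $[-1,1]$ such that every point of $[-1,1]$ is within $\gamma/2$ of the grid. The *rank* of a set $\mathcal V$ of concepts is the largest depth of a $\gamma$-tree with leaves in $\mathcal V$; the empty set has rank $-1$. For a grid point $s$, let

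$$\mathcal V(x,s)=\{c\in\mathcal V:\ c\text{ is defined at }x,\ |c(x)-s|\le\gamma/2\}.$$

The *$\gamma$-guesser* starts with $\mathcal V$ equal to the set of all concepts. On a query $x$, it guesses a grid point $\hat s$ that maximizes the rank of $\mathcal V(x,\hat s)$. Here and below, ties are broken by a fixed rule. A *correction* with value $s$ replaces the guess by $s$ and replaces $\mathcal V$ by $\mathcal V(x,s)$. For a target concept $c$ defined at $x$, the guess is *bad* if $|c(x)-\hat s|>4\gamma$.

**Lemma A.1.** *If only bad guesses are corrected, each by a grid point within $\gamma/2$ of $c(x)$, then there are at most $D_\gamma$ corrections.*

*Proof.* The target stays in $\mathcal V$, so the rank stays nonnegative. At a correction, $|s-\hat s|>3\gamma$. Suppose $\mathcal V(x,s)$ had the same rank as $\mathcal V$. Then so would $\mathcal V(x,\hat s)$, and joining their trees under the node $(x,(s+\hat s)/2)$ would give a tree deeper than the rank of $\mathcal V$. So every correction lowers the rank. ∎

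For the rest of this appendix, assume $D<\infty$. To implement Algorithm 1 for a matrix $A$, use $d$ copies of the $\gamma_0$-guesser, with targets $(A,e_1),\dots,(A,e_d)$. In step 1, query each copy on the $d$ columns of $XP^{-1/2}$, and correct all bad guesses. The guessers are never reset, even between calls. The *record* lists the positions and values of all corrections. Given a record, the procedure can be run online without knowing $A$.

**Lemma A.2.** *Consider $n$ calls to Algorithm 1, all with the same $m$ and with inputs satisfying $\|AX\|\le1$. Each call returns $P$ with*

$$G\preceq P\preceq2G+2^{-m}I,\qquad G=X^\top A^\top AX .$$

*The logarithm of the number of possible records is at most $dD\ln(e+80e\,d^2mn/D)$.*

*Proof.* Initially $G\preceq P$. Whenever this holds, $M=AXP^{-1/2}$ has norm at most 1, so the targets are defined at all queries. Each entry of $\hat M$ then has error at most $4\gamma_0=1/(10d)$. Hence $\|\hat M-M\|\le1/10$ and $\|\hat M^\top\hat M-M^\top M\|\le1/4$. Since $P^{1/2}M^\top MP^{1/2}=G$, the updated matrix $P'$ satisfies $G\preceq P'\preceq G+P/2$. Induction gives the first claim.

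Each guesser receives $q=dmn$ queries and has $k=80d$. Put $\theta=D/(D+kq)$. By Lemma A.1, the number of records for one guesser is at most

$$\sum_{j\le D}\binom qjk^j\le\theta^{-D}(1+\theta k)^q\le(e+ekq/D)^D .$$

Taking the $d$-th power gives the second claim. ∎

A *predictor* is a deterministic map from finite sequences of instances to $[-1,1]$.

**Lemma A.3.** *For all $n\ge1$ and $\gamma\in(0,1]$, there is a set $\mathcal E$ of predictors with*

$$\ln|\mathcal E|\le dD\ln(1+n/D)+CdD\ln^2(2d/\gamma)$$

*and the following property. For every sequence $x_1,\dots,x_n$ and every concept $c$ defined on it, some $h\in\mathcal E$ satisfies $|h(x_1,\dots,x_t)-c(x_t)|\le\gamma/2$ for all $t\le n$. Consequently,*

$$D_\gamma\le CdD\ln^2(2d/\gamma). \tag{3}$$

*Proof.* Put $\xi=\ln(2d/\gamma)$. Choose a positive integer $L\le Cd\xi$ with $2^L>(1+256L^2/\gamma^2)^d$. Let $\eta=\gamma/(16\sqrt L)$ and $m=\lceil2\log_2(d/\eta)\rceil$. Both $m$ and $\ln(2/\eta)$ are at most $C\xi$. Write $c=(A,v)$, $u=A^\top v$ and $z_t=Ax_t$.

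*Candidate comparators.* At trial $t$, choose among $x_1,\dots,x_t$ a basis of their span with maximal volume, as in Awerbuch and Kleinberg (2008). Let $X_t$ have these vectors as columns, divided by $\sqrt d$ and padded with zero columns. Then $\|AX_t\|\le1$. By Cramer's rule, each $x_j$ with $j\le t$ equals $X_t\alpha$ for some $\alpha$ with $\|\alpha\|\le d$.

Call Algorithm 1 on $X_t$ to obtain $P_t$, and let

$$\mathcal W_t=\{w:\ X_t^\top ww^\top X_t\preceq P_t\}.$$

By Lemma A.2, $u\in\mathcal W_t$, and $P_t\preceq FF^\top$ for the block matrix $F=[\sqrt2X_t^\top A^\top,\ 2^{-m/2}I]$. So for $w\in\mathcal W_t$, the vector $X_t^\top w$ is the image under $F$ of a vector of norm at most 1. It follows that there is $v_w$ with

$$\|v_w\|\le\sqrt2,\qquad|w^\top x_j-v_w^\top z_j|\le d\,2^{-m/2}\le\eta\quad\text{for all }j\le t. \tag{4}$$

*Prediction.* The predictor keeps a set $J$ of earlier trials, together with numbers $r_j$ satisfying $|r_j-c(x_j)|\le\eta$ for $j\in J$. The set

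$$I_t=\{w^\top x_t:\ w\in\mathcal W_t,\ |w^\top x_j-r_j|\le\eta\text{ for all }j\in J\}$$

contains $c(x_t)$. If its diameter is at most $\gamma/2$, the predictor outputs one of its points, clipped to $[-1,1]$. Otherwise it adds $t$ to $J$, is told $r_t$ from a grid of at most $2/\eta$ points in $[-1,1]$, and outputs $r_t$. In both cases the error is at most $\gamma/2$.

*The size of $J$.* We use an eluder argument (Russo and Van Roy, 2013). Suppose $t$ is added while $|J|<L$. Apply (4) to two vectors $w$ whose predictions differ by more than $\gamma/2$, and subtract. This gives $\delta$ with

$$\|\delta\|\le3,\qquad|\delta^\top z_t|\ge\gamma/4,\qquad|\delta^\top z_j|\le4\eta\quad(j\in J).$$

For $S=\eta^2I+\sum_{j\in J}z_jz_j^\top$ we get $\delta^\top S\delta\le16L\eta^2=\gamma^2/16$. By Cauchy–Schwarz, $z_t^\top S^{-1}z_t\ge1$, so adding $t$ at least doubles $\det S$. If $|J|$ reached $L$, we would have $2^L\le(1+L/\eta^2)^d$, contrary to the choice of $L$. Thus $|J|<L$ throughout.

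*Counting.* The predictor is determined by a record and a list of $L$ grid points. Let $\mathcal E$ contain one predictor for each such pair; it outputs zero if $I_t$ is empty or its list runs out. Lemma A.2 gives the bound on $\ln|\mathcal E|$.

Finally, take a $\gamma$-tree of depth $n$. Two leaves see the same instances up to the node where they split, and their values there differ by at least $2\gamma$. They therefore need different predictors, so $2^n\le|\mathcal E|$. Combining this with $\ln(1+n/D)\le\ln(2d)+n/(2dD)$ and $\ln2>1/2$ gives (3). ∎

## B Proof of Theorem 3.1

**The case $D=\infty$.** A *subtree* means a complete binary tree formed from some of the nodes and leaves, preserving ancestry and sides. A subtree of a $\gamma_0$-tree is again a $\gamma_0$-tree. We use a standard fact: if the leaves, or the internal nodes, of a tree of depth $kn$ have $k$ colors, then some subtree of depth $n$ has all its leaves, respectively internal nodes, of one color. To see this, sum over the colors the largest depth of a subtree of that color, counting $-1$ for an absent leaf color. The sum for a tree exceeds the smaller of the sums for its two halves.

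Fix $\eta<\gamma_0/4$. Color each point of the unit ball by a nearest point of a finite $\eta$-net of the ball. Starting from a sufficiently deep $\gamma_0$-tree, prune it in three steps.

1. Color the leaves $(A,v)$ by $v$. Pass to a subtree in which all $v$ are within $\eta$ of one vector $\bar v$.
2. If the root has instance $x$, color the leaves by $Ax$ and pass to a single-color subtree on each side. Recurse on both sides. Now each node has vectors $z_+,z_-$ such that $\|Ax-z_\pm\|\le\eta$ for all leaves on its $\pm$ side, where $x$ is its instance.
3. Color the nodes by $(z_+,z_-)$. Pass to a subtree of depth $T+2$ on which this pair is constant.

Let $z=(z_+-z_-)/2$. Comparing leaves on the two sides of a node gives $2\gamma_0\le\bar v^\top(z_+-z_-)+4\eta$, so $\|z\|\ge\gamma_0/2$.

Take the $+$ side of the root and then the $-$ side of the next node, and let $\bar x$ be the average of the instances at these two nodes. Follow a uniformly random path $\sigma\in\{\pm1\}^T$ in the remaining tree. At step $t$, present $x_t=x-\bar x$, where $x$ is the instance at the current node, and set $g_t=-\sigma_t$. The matrix $A$ at the final leaf satisfies $\|Ax_t-\sigma_tz\|\le2\eta$ for all $t$. Hence

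$$u=\frac{A^\top z}{\|z\|(\|z\|+2\eta)}\quad\text{is admissible, and}\quad\sigma_tx_t^\top u\ge\frac{\|z\|-2\eta}{\|z\|+2\eta}.$$

Every algorithm has $\mathbb E[g_t\hat y_t]=0$. Letting $\eta\to0$ gives $\mathcal R_T(\mathcal A)=T$. With labels $\sigma_t$, the same data force linear regret for the hinge, absolute and logistic losses.

**The lower bound for $D<\infty$.** Take a $\gamma_0$-tree of depth $n=\min\{D,T\}$, and let $\ell=\lfloor T/n\rfloor\ge T/(2n)$. At a node $(x,s)$, present $x$ for $\ell$ trials with independent uniform signs $g_t$. If their sum is $Z$, move to the side opposite to the sign of $Z$. Use $x_t=0$ in any remaining trials.

The final concept satisfies $-Zc(x)\ge\gamma_0|Z|-Zs$ at each visited node. Also $\mathbb E[Zs]=0$, and $\mathbb E|Z|\ge\sqrt{\ell/2}$ by Khintchine's inequality. The expected regret is therefore at least $\gamma_0n\sqrt{\ell/2}\ge\gamma_0\sqrt{nT}/2$.

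**The upper bound for $D<\infty$.** We use a second-order form of exponential weights.

**Lemma B.1.** *Consider finitely many experts with real predictions $p_{e,t}$, a prior $\pi$ on them, and $\lambda>0$. There is an algorithm such that, for every distribution $\mu$ on the experts,*

$$\sum_tg_t\hat y_t\le\mathbb E_{e\sim\mu}\sum_t\Big(g_tp_{e,t}+\frac\lambda2p_{e,t}^2\Big)+\frac{\mathrm{KL}(\mu\|\pi)}\lambda .$$

*Proof.* Let

$$\Psi_t=\frac1\lambda\ln\mathbb E_{e\sim\pi}\exp\Big(-\sum_{i\le t}\big(\lambda g_ip_{e,i}+\lambda^2p_{e,i}^2/2\big)\Big).$$

As a function of $g_t$, this is convex. By concavity of the logarithm and $\cosh a\le e^{a^2/2}$, we have $\frac12(\Psi_t(1)+\Psi_t(-1))\le\Psi_{t-1}$. The prediction $\hat y_t=\frac12(\Psi_t(-1)-\Psi_t(1))$ therefore ensures $g_t\hat y_t\le\Psi_{t-1}-\Psi_t$ for every $g_t\in[-1,1]$. Sum over $t$ and apply $\ln\mathbb E_\pi e^f\ge\mathbb E_\mu f-\mathrm{KL}(\mu\|\pi)$. ∎

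For $j\ge1$, put $\gamma=2^{-j}$ and $n_j=D_\gamma$. If $\gamma\ge\gamma_0$, then $n_j\le D$. Otherwise $d\le2^j$ and (3) applies. In both cases,

$$n_j\le C\,2^jj^2D. \tag{5}$$

A *level-$j$ expert* is a string of $T$ symbols, each a blank or a grid point of the $\gamma$-guesser. The expert runs the guesser on $x_1,\dots,x_T$ and uses its nonblank symbols as corrections. Call its outputs $h^j_t$. Under the prior $\pi_j$, the symbols are independent. Each is nonblank with probability $p_0=n_j/(T+n_j)$, and is then uniform on the grid.

Fix the data and a concept $c$ defined on them. Let $\mu_j$ be the law of the string obtained by correcting each bad guess independently with probability $p=\min\{1,n_j/(\gamma^2T)\}$. By Lemma A.1 there are at most $n_j$ corrections. The expected number of uncorrected bad guesses is therefore at most $(1-p)n_j/p\le\gamma^2T$, and

$$\mathbb E_{\mu_j}\sum_t(h_t^j-c(x_t))^2\le16\gamma^2T+4\gamma^2T=20\cdot4^{-j}T. \tag{6}$$

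A string with $i\le n_j$ corrections has probability at most $p^i$ under $\mu_j$, and at least $e^{-n_j}(p_0\gamma/2)^i$ under $\pi_j$. Since $p\le2p_0/\gamma^2$,

$$\mathrm{KL}(\mu_j\|\pi_j)\le n_j\big(1+\ln(4/\gamma^3)\big)\le5jn_j .$$

Let level 0 consist of the single expert $h^0_t=0$, which also satisfies (6).

Choose $J\ge1$ with $2^J\ge T$. For each $j=1,\dots,J$, run Lemma B.1 on pairs of experts from levels $j$ and $j-1$, with the product prior and predictions $h_t^j-h_t^{j-1}$. Predict the sum of the $J$ outputs.

Under $\mu_j\times\mu_{j-1}$, the divergence from the prior is at most $10jn_j$. By (6), the expected sum of squared predictions is at most $200\cdot4^{-j}T$. These bounds do not depend on the data, so $\lambda$ can be tuned to them. The overhead at level $j$ is then at most $64\cdot2^{-j}\sqrt{jn_jT}$.

The linear terms telescope to $\mathbb E_{\mu_J}\sum_tg_th_t^J$, which by (6) is at most $\sum_tg_tc(x_t)+5$. By (5), the regret is at most

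$$5+C\sqrt{DT}\sum_{j\ge1}j^{3/2}2^{-j/2}\le C\sqrt{DT}.\qquad∎$$

## C Proof of Theorem 3.2

We use coin betting (Orabona and Pál, 2016). For each $n$, let $\mathcal E_n$ be the set from Lemma A.3 with $\gamma=1/n$. Its predictors output zero after trial $n$. Give each $h\in\mathcal E_n$ the weight $\pi_h=1/(n(n+1)|\mathcal E_n|)$, and write $h_t$ for its output at trial $t$. Define

$$W_t=\sum_h\pi_h\prod_{i\le t}\Big(1-\frac{g_ih_i}2\Big),\qquad\hat y_t=\sum_h\pi_h\frac{h_t}2\prod_{i<t}\Big(1-\frac{g_ih_i}2\Big).$$

Both sums converge absolutely, $W_t>0$, and $\sum_{t\le T}g_t\hat y_t=1-W_T$. This proves the theorem when $\rho=0$.

If $\rho>0$, then $u/\rho$ is admissible, so some $h\in\mathcal E_T$ approximates all its predictions within $1/T$. On $[-1,1]$, the function $\ln(1-r/2)$ is 1-Lipschitz and at least $-r/2-r^2/4$. Also $\sum_t(\nabla_t^\top u)^2\le\rho^2$. Keeping only this $h$ in $W_T$ gives

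$$\ln W_T\ge-\frac1{2\rho}\sum_t\nabla_t^\top u-CdD\ln^2(2dT).$$

Therefore

$$R_T(u)\le1-W_T+2\rho\ln W_T+C\rho\,dD\ln^2(2dT).$$

The inequality $2\rho\ln W_T-W_T\le2\rho\ln(2\rho)$ completes the proof. ∎

## D Proof of Theorem 3.3

**The size of the grid.** Rescale each matrix so that its singular values lie in $[1,\kappa]$. If $\|A-A'\|\le1/2$, then the singular values of $A'A^{-1}$ lie in $[1/2,3/2]$, so $A$ and $A'$ are not separated. Comparing volumes of operator-norm balls gives $N\le(1+4\kappa)^{d^2}$.

**The regret bound.** Take a pairwise separated set of size $N$. By maximality, for each admissible $u$ it contains a matrix $A'$ with $\|A'^{-\top}u\|\max_t\|A'x_t\|\le3$.

For each $A'$ in the set, put $z_t=A'x_t$ and $M_t=\max_{i\le t}\|z_i\|$. We may ignore trials with $M_t=0$. Let $\psi_t(w)=\sqrt TM_t^2\|w\|^2/6$ on the ball $\|w\|\le3/M_t$, and $\psi_t=\infty$ outside it. Predict $z_t^\top w_t$, where $w_t$ minimizes $\psi_t(w)+\sum_{i<t}g_iz_i^\top w$.

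The regularizers are nondecreasing in $t$, and $\psi_t$ is $(\sqrt TM_t^2/3)$-strongly convex. So the numbers $F_t=\min_w\{\psi_t(w)+\sum_{i\le t}g_iz_i^\top w\}$, with $F_0=0$, satisfy

$$g_tz_t^\top w_t\le F_t-F_{t-1}+\frac3{2\sqrt T}.$$

For the matrix $A'$ associated with $u$, the regret is thus at most $\psi_T(A'^{-\top}u)+\frac32\sqrt T\le3\sqrt T$. All predictions lie in $[-3,3]$, so exponential weights over the $N$ copies add at most $3\sqrt{2T\ln N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). In particular, $D<\infty$ by Theorem 3.1.

**The bound on $\ln N$.** Rescale the matrices to have norm 1. For each of them, call Algorithm 1 once, with $X=I$ and $m=\lceil2\log_2\kappa\rceil$. By Lemma A.2, $A^\top A\preceq P\preceq3A^\top A$. Two matrices with the same record have the same $P$, so they are not separated. Hence $N$ is at most the number of records, which Lemma A.2 bounds as claimed. ∎

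## E Proof of Theorem 3.4

**Part (a).** Given $A$, take $B$ and $\Lambda$ from the definition, and put $A'=\Lambda B$. In (2), use the comparator $b$ that equals $B^{-\top}u$ on the features given by the rows of $B$ and is zero elsewhere. Its predictions are $x_t^\top u$. By Cauchy–Schwarz,

$$\sum_i|b_i|\hat S_i\le\|A'^{-\top}u\|\sqrt{d\max_t\|A'x_t\|^2+\textstyle\sum_t\|A'\nabla_t\|^2}\le K\sqrt d\,\rho .$$

This gives the stated regret bound. The family is therefore tunable, and Theorem 3.1 gives $\mathcal R_T(\mathcal A)=\Theta(\sqrt T)$.

**Part (b).** We need three lemmas. From here on, the positive constants $c$ and $C$ may depend on $\mathcal A$.

**Lemma E.1.** *Suppose there are vectors $\phi_1,\dots,\phi_r$ and a constant $K'$ such that every $A$ in a family has weights $a_j\ge0$ with*

$$\|Ax\|^2/K'\le\sum_ja_j^2(\phi_j^\top x)^2\le K'\|Ax\|^2\quad\text{for all }x .$$

*Then the family is essentially diagonal.*

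*Proof.* Choose $d$ of the vectors $a_j\phi_j$ with the largest absolute determinant, and make them the rows of $\Lambda B$. By Cramer's rule, every $a_j\phi_j$ is a combination of these rows with coefficients in $[-1,1]$. The sum in the statement therefore lies between $\|\Lambda Bx\|^2$ and $rd\,\|\Lambda Bx\|^2$. ∎

**Lemma E.2.** *Fix $a,b>0$ and an integer $Q\ge0$. Let $\mathcal F$ be the set of holomorphic functions on the open unit disc that are bounded by $b$ and have a Taylor coefficient of order at most $Q$ with modulus at least $a$. There are $k\ge1$ and $c>0$ such that, for every $f\in\mathcal F$ and every integer $M\ge1$, the inequality $|f(\tau)|\ge c(8M)^{-k}$ holds at all but at most $k$ of the points $\tau=\frac14+\frac i{4M}$, $i=1,\dots,M$.*

*Proof.* By Montel's theorem, $\mathcal F$ is compact under locally uniform convergence. It does not contain zero. For $f_0\in\mathcal F$, choose a circle about the origin, with radius in $(1/2,1)$, on which $f_0$ has no zeros. All $f$ near $f_0$ are bounded away from zero on this circle. By Rouché's theorem, they all have the same number of zeros $\zeta_i$ inside it, counted with multiplicity.

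The minimum modulus principle for $f/\prod_i(\tau-\zeta_i)$ gives $|f(\tau)|\ge c\prod_i|\tau-\zeta_i|$ for $|\tau|\le1/2$. By compactness, one constant $c$ and one bound $k$ on the number of factors work for all of $\mathcal F$. Each $\zeta_i$ is at distance less than $1/(8M)$ from at most one grid point. ∎

Call a family $\mathcal A$ *rich* if there is $c>0$ such that $N(\mathcal A_\kappa)\ge\kappa^c$ for all sufficiently large $\kappa$.

**Lemma E.3.** *Every semialgebraic family is essentially diagonal or rich.*

*Proof. Step 1: reduction to power series.* Let $\mathcal S$ be the closure of $\{A/\|A\|_F:A\in\mathcal A\}$, where $\|\cdot\|_F$ is the Frobenius norm. This set is compact and semialgebraic. We use two results of Hironaka, in the form given by Bierstone and Milman (1988, Theorem 0.1 and Corollary 4.9).

- Every closed subanalytic set, and so every closed semialgebraic set, is the image of a real analytic manifold under a proper analytic map.
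- Let $f$ be an analytic function on a real analytic manifold that does not vanish identically on any component. Then there is a proper surjective analytic map $\varphi$ from another such manifold for which $f\circ\varphi$ is, in suitable coordinates around each point, a monomial times a nonvanishing analytic function.

Apply the first result to $\mathcal S$. Discard the components on which the determinant vanishes identically, and apply the second result to the determinant. We obtain a compact manifold and an analytic map $A(\cdot)$ from it into $\mathcal S$, whose image contains every invertible member of $\mathcal S$. Each point has coordinates $y\in\mathbb R^n$, centered at that point, in which

$$A(y)=\sum_{\beta\in\mathbb N^n}y^\beta A_\beta,\qquad c|y^\alpha|\le|\det A(y)|\le C|y^\alpha| \tag{7}$$

for some $\alpha\in\mathbb N^n$. The series converges absolutely near zero.

We show that for small $r$, the local family $\{A(y):y\in(-r,r)^n,\ y^\alpha\ne0\}$ is essentially diagonal or rich. This suffices. Finitely many such cubes cover the manifold, and if all their families are essentially diagonal, then so is $\mathcal A$. If one of them is rich, then so is $\mathcal A$, because the normalized members of $\mathcal A$ are dense in $\mathcal S$, the condition number is continuous, and separation is an open condition.

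*Step 2: finitely many terms dominate.* Consider the submodule of $\mathbb R[y]^d$ generated by the rows of all the matrices $y^\beta A_\beta$. By Hilbert's basis theorem, it is generated by those with $|\beta|\le q$, for some $q$. Comparing coefficients of $y^\beta$ shows that each row of $A_\beta$ lies in the span of the rows of the matrices $A_{\beta'}$ with $|\beta'|\le q$ and $\beta'\le\beta$ coordinate-wise. Only finitely many such sets of indices $\beta'$ occur. Hence, for all $\beta$ and $x$,

$$\|A_\beta x\|\le C\|A_\beta\|\max_{\beta'\le\beta,\ |\beta'|\le q}\|A_{\beta'}x\| .$$

Define

$$H(y)=\sum_{|\beta|\le q}y^{2\beta}A_\beta^\top A_\beta,\qquad|x|_y^2=x^\top H(y)x,$$

and let $p$ be the number of terms in this sum. For $y\in(-r,r)^n$ with $r\le1$,

$$\sum_{|\beta|>q}|y^\beta|\,\|A_\beta x\|\le C|x|_y\sum_{|\beta|>q}\|A_\beta\|\,r^{|\beta|-q}\le\frac{|x|_y}{2\sqrt p}, \tag{8}$$

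where we fix $r$ small enough for the last inequality and for (7) to hold.

For complex $\tau$ with $|\tau|\le1$, let $y_\tau=(\tau^{h_1}y_1,\dots,\tau^{h_n}y_n)$, where $h_i=(q+1)^{i-1}$. Then

$$A(y_\tau)x=\sum_\beta\tau^{h\cdot\beta}y^\beta A_\beta x,\qquad\|A(y_\tau)x\|\le2\sqrt p\,|x|_y, \tag{9}$$

by Cauchy–Schwarz and (8). In particular, $H(y)$ is positive definite when $y^\alpha\ne0$.

The exponents $h\cdot\beta$ with $|\beta|\le q$ are distinct, and one of the corresponding terms has $|y^\beta|\|A_\beta x\|\ge|x|_y/\sqrt p$. By (8), the series (9) therefore has a Taylor coefficient of order at most $(q+1)^n$ and norm at least $|x|_y/(2\sqrt p)$. Project onto the direction of this coefficient and apply Lemma E.2. We obtain $k$ and $c$, independent of $y$, $x$ and $M$, such that

$$\|A(y_\tau)x\|\ge c(8M)^{-k}|x|_y\quad\text{at all but at most $k$ of the $M$ grid points }\tau. \tag{10}$$

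*Step 3: the dichotomy.* For $y$ in the cube with $y^\alpha\ne0$, define the positive rational function

$$\delta(y)=y^{2\alpha}/\det H(y).$$

By (7), for real $\tau\in[1/4,1]$,

$$c\sqrt{\delta(y)}\le\big|\det\big(A(y_\tau)H(y)^{-1/2}\big)\big|\le C\sqrt{\delta(y)}. \tag{11}$$

Suppose first that $\inf\delta>0$. By (9) and (11) at $\tau=1$, the matrices $A(y)H(y)^{-1/2}$ and their inverses are uniformly bounded. So $\|A(y)x\|$ and $|x|_y$ agree up to a constant factor. Lemma E.1, applied to the rows of the $A_\beta$ with $|\beta|\le q$, shows that the local family is essentially diagonal.

Suppose now that $\inf\delta=0$. The curve selection lemma says that every point in the closure of a semialgebraic set is the value at 0 of an analytic arc that lies in the set for small positive parameters (Bochnak et al., 1998, Proposition 8.1.13). Apply it to the graph of $\delta$, at a limit point whose last coordinate is zero. We obtain an arc $y=y(\epsilon)$ along which, as $\epsilon\downarrow0$,

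$$\delta(y)=\Theta(\epsilon^a),\qquad|y^\alpha|=\Theta(\epsilon^b).$$

Here $a\ge1$. Also $b\ge1$, since $\det H$ is bounded.

Fix a small $\epsilon$, and consider the matrices $A(y_\tau)$ at the $M$ grid points. They belong to the local family and have Frobenius norm 1. By (7), their condition numbers are at most $C\epsilon^{-b}$.

For each grid point $\tau$, inequality (11) provides $x$ with $|x|_y=1$ and $\|A(y_\tau)x\|\le C\epsilon^{a/(2d)}$. Suppose that $A(y_{\tau'})=UA(y_\tau)$ is not separated from $A(y_\tau)$. The two matrices have equal Frobenius norms, so the smallest singular value of $U$ is at most 1. Hence $\|U\|\le3$ and

$$\|A(y_{\tau'})x\|\le3C\epsilon^{a/(2d)}.$$

Take $M=\lfloor c'\epsilon^{-a/(2dk)}\rfloor$ with a sufficiently small constant $c'$. By (10), the last inequality then holds for at most $k$ grid points $\tau'$. A greedy choice thus gives at least $M/k$ pairwise separated matrices. Choosing $\epsilon$ to be a suitable constant multiple of $\kappa^{-1/b}$ shows that the local family is rich. ∎

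We can now finish part (b). If $\mathcal A$ is not essentially diagonal, then it is rich by Lemma E.3. Put $\theta=D(\mathcal A_\kappa)/\ln\kappa$. For large $\kappa$, Theorem 3.3 gives

$$c\le d\theta\ln(e+Cd^2/\theta).$$

The right-hand side tends to zero as $\theta\to0$, so $\theta$ is bounded below by a positive constant. Thus $D(\mathcal A_\kappa)\ge c\ln\kappa$, and Theorem 3.1 gives

$$\mathcal R_T(\mathcal A_\kappa)\ge c\min\{T,\sqrt{T\ln\kappa}\}.$$

The matching upper bound follows from Theorem 3.3 and $\mathcal R_T\le T$. Finally, $D(\mathcal A)\ge D(\mathcal A_\kappa)$ for all large $\kappa$. Hence $D(\mathcal A)=\infty$, and Theorem 3.1 gives $\mathcal R_T(\mathcal A)=T$ for every $T$. ∎
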